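\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\def\zero{{\bf 0}}
\def\g{{\bf g}}
\def\s{{\bf s}}
\def\bt{{\bf t}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\G{{\bf G}}
\def\bH{{\bf H}}
\def\I{{\bf I}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\sS{\mathcal{S}}
\def\sT{\mathcal{T}}
\def\prox{{\rm prox}}
\def\clip{{\rm clip}}
\def\argmin{\mathop{\rm argmin}}

\title{A Short Convergence Proof for a Proximal Stochastic\\ Quasi-Newton Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the linear convergence theorem of Luo, Chen, Zhang and Li
for their proximal stochastic quasi-Newton method. Moving a linear term from the loss
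to the regularizer leaves the iterates unchanged and makes both parts nonnegative.
The argument for smooth SVRG then applies, and it yields a better rate for a wider
range of step sizes. The original proof treats the metric as fixed during each stage.
We cover that case, extend the theorem to metrics that change infrequently within a
stage, and show that the stated rate is false if changes are unrestricted.
\end{abstract}

\section{Introduction}

The subject of this paper is the composite finite-sum problem
\begin{equation}\label{prob}
  \min_{\x\in\R^d} P(\x)=F(\x)+R(\x),\qquad F(\x)=\frac1n\sum_{i=1}^n f_i(\x),
\end{equation}
with smooth convex losses $f_i$ and a convex regularizer $R$. The lasso and
regularized logistic regression are familiar instances.

For $R=0$, Johnson and Zhang \cite{JZ} proved linear convergence of SVRG by expanding
a square and bounding the second moment of the search direction. Xiao and Zhang
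\cite{XZ} treated general $R$. Luo, Chen, Zhang and Li \cite{LCZL} added a
quasi-Newton metric with eigenvalues in $[\gamma,\Gamma]$. In the notation recalled
below, their main result (Theorem 2 of \cite{LCZL}) states that for
$0<\eta<\gamma^2/(8\Gamma L_Q)$ and large $m$,
\begin{equation}\label{target}
  \E[P(\tilde\x_s)-P(\x_*)]\le\rho^s\,[P(\tilde\x_0)-P(\x_*)],\qquad
  \rho=\frac{\Gamma\gamma^2+4\eta^2\mu\Gamma L_Q(m+1)}
            {(\eta\gamma^2-4\eta^2\Gamma L_Q)\mu m}<1 .
\end{equation}

The usual proofs of such bounds apply the descent inequality between consecutive
iterates. This produces an inner product between the gradient error and the new
iterate, which depends on that error. One remedy, used in \cite{XZ,LCZL}, introduces
an auxiliary full-gradient step and invokes nonexpansiveness of the proximal mapping.
Another, used by Allen-Zhu and Yuan \cite{AY}, splits the inner product and absorbs
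one part by a weighted Young inequality. The simplest proof we know, written out for
the Euclidean metric by Fareed and Lodhi \cite{FL}, takes the second route. A different
line of work \cite{SAGA,GHR} compares the search direction with $\nabla F(\x_*)$. Its
linear rates bound the distance to $\x_*$, which does not give \eqref{target} for
non-smooth $R$.

In this paper the troublesome inner product never appears. We normalize the problem so
that $R$ and every $f_i$ attain the minimum value zero at $\x_*$. Then the proximal
mapping only adds a favorable term to the calculation of Johnson and Zhang. We need no
gradient error, descent inequality between iterates, auxiliary point or absorption
step. For the Euclidean metric we recover the constants of smooth SVRG, which are
better than those in \cite{XZ,FL}.

The ingredients are known. Subtracting the tangent of $f_i$ at $\x_*$ and the
second-moment bound come from \cite{JZ}, and the composite form of that bound is used
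in \cite{GHR}. Inequality \eqref{path} below, which leads us to evaluate $F$ before a
step and $R$ after it, is the quadratic case of the basic estimate of Duchi,
Shalev-Shwartz, Singer and Tewari \cite{COMID}. Our observation is that, once $R$ is
shifted as well, these ingredients are the whole proof.

Two points in the statement of \cite{LCZL} need correction. First, the printed formula
for $\gamma$ is not always a lower bound on the spectrum. We allow any valid
$\gamma,\Gamma$ and supply explicit ones in Theorem \ref{thm:H}. Second, the proof in
\cite{LCZL} telescopes a whole stage in a single metric, although the algorithm may
change the metric during the stage. Theorem \ref{thm:main} proves \eqref{target}, with
better constants, in the setting of that proof. Section \ref{sec:change}, which is not
needed for Theorem \ref{thm:main}, shows that \eqref{target} survives infrequent changes
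and can fail when the metric changes at every step.

\section{Notation and Preliminaries}

For positive definite $\bH$, write $\|\x\|_\bH^2=\x^T\bH\x$ and
$\prox^\bH_Q(\x)=\argmin_\y\{Q(\y)+\frac12\|\y-\x\|_\bH^2\}$. For
$\sS\subseteq\{1,\dots,n\}$, write $f_\sS=\sum_{i\in\sS}f_i$. The hypotheses of
\cite{LCZL} imply the following two assumptions.

\begin{assumption}\label{asm:f}
Each $f_i$ is convex with $L_i$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and
$R$ is proper, closed and convex. Here $\mu>0$ and $L_i>0$.
\end{assumption}

\begin{assumption}\label{asm:H}
There are $0<\lambda\le\Lambda$ with
$\lambda\I\preceq\nabla^2f_\sT(\x)\preceq\Lambda\I$ for all $\x$ and all $\sT$ of size $b_H$.
\end{assumption}

Let $\x_*$ be the minimizer of $P$, and set $L_\sS=\sum_{i\in\sS}L_i$ and
$L_Q=\frac1n\sum_iL_i$. A mini-batch $\sS$ of size $b$ is drawn with probability $q_\sS$
proportional to $L_\sS$. Each index lies in $Mb/n$ of the $M=\binom nb$ batches, so
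$\sum_\sS f_\sS=MbF$ and $q_\sS=L_\sS/(MbL_Q)$. Consequently
\begin{equation}\label{phi}
  \phi_\sS:=\frac{f_\sS}{Mbq_\sS}=\frac{L_Q}{L_\sS}f_\sS
  \quad\text{has $L_Q$-Lipschitz gradient, and}\quad \E\,\phi_\sS=F .
\end{equation}

\section{The Proximal Stochastic Quasi-Newton Algorithm}

Stage $s$ of the method of \cite{LCZL} starts from $\x_0=\tilde\x=\tilde\x_{s-1}$. For
$k=0,\dots,m-1$ it draws a fresh batch $\sS_k$ and computes
\begin{align}
  \bv_k&=\nabla\phi_{\sS_k}(\x_k)-\nabla\phi_{\sS_k}(\tilde\x)+\nabla F(\tilde\x),\label{v}\\
  \x_{k+1}&=\prox^{\bH_k}_{\eta R}(\x_k-\eta\bH_k^{-1}\bv_k)
  =\argmin_\y\Big\{\bv_k^T\y+R(\y)+\frac1{2\eta}\|\y-\x_k\|^2_{\bH_k}\Big\}.\label{step}
\end{align}
Its output is $\tilde\x_s=\frac1m\sum_{k=1}^m\x_k$. We index the steps as in the proof in
\cite{LCZL}; the pseudocode there is shifted by one.

The metric $\bH_k$ is known before $\sS_k$ is drawn. It is rebuilt after every $Z$ steps
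of a stage, so it is constant during each stage when $Z=m$. At the $r$th rebuild, let
$\hat\x_r$ be the average of the starting points of the last $Z$ steps, draw a batch
$\sT_r$ of size $b_H$, and put
\[
  \s=\hat\x_r-\hat\x_{r-1},\qquad \y=\nabla^2f_{\sT_r}(\hat\x_r)\s,\qquad
  \tau=\frac{\s^T\y}{\|\y\|^2},\qquad
  \bu=\frac{\s-\alpha\tau\y}{\sqrt{(\s-\alpha\tau\y)^T\y}},
\]
where $0<\alpha<1$. A safeguard sets $\bu=\zero$ if
$(\s-\alpha\tau\y)^T\y\le\epsilon\|\y\|\,\|\s-\tau\y\|$. The new metric is given by
\begin{equation}\label{H}
  \bH^{-1}=\beta\tau\I+\bu\bu^T .
\end{equation}
The pseudocode of \cite{LCZL} has $\beta=1$ and its analysis has $\beta=\alpha$; we allow
both. The identity is used until two averages are available. If $\s=\zero$, where the
formulas are undefined, we keep the previous metric.

\section{Convergence Analysis}

We begin with the spectrum of the metric. Bounds of this kind for the deterministic
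method are due to Becker, Fadili and Ochs \cite{BFO}.

\begin{theorem}\label{thm:H}
Under Assumption \ref{asm:H}, the matrix in \eqref{H} satisfies
$\frac{1-\alpha}{2-\alpha}\lambda\I\preceq\bH\preceq\frac\Lambda\alpha\I$.
\end{theorem}

\begin{proof}
We have $\y=\A\s$ with $\lambda\I\preceq\A\preceq\Lambda\I$, so $1/\Lambda\le\tau\le1/\lambda$. Also
\[
  \|\s-\alpha\tau\y\|^2=\|\s\|^2-\alpha(2-\alpha)\tau\,\s^T\y\le\|\s\|^2,\qquad
  (\s-\alpha\tau\y)^T\y=(1-\alpha)\s^T\y\ge(1-\alpha)\lambda\|\s\|^2 .
\]
Hence $\|\bu\|^2\le\frac1{(1-\alpha)\lambda}$, and the eigenvalues of $\bH^{-1}$ lie in
$[\frac\alpha\Lambda,\frac1\lambda+\frac1{(1-\alpha)\lambda}]$.
\end{proof}

From now on $0<\gamma\le\Gamma$ are any constants with
$\gamma\I\preceq\bH_k\preceq\Gamma\I$ for all metrics used, including the initial
identity.\footnote{This includes the constants of \cite[Theorem 1]{LCZL} whenever they are
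valid. They are not always valid: for $d=1$ and $\lambda=\Lambda$ they are
$\gamma=1/\lambda$ and $\Gamma=\lambda/\alpha$, so that $\gamma>\Gamma$ for small $\lambda$.}
We set $\theta=2\eta L_Q/\gamma$ and write $\E_k$ for expectation over $\sS_k$ given the past.

\begin{lemma}\label{lem:shift}
Without loss of generality, $\x_*=\zero$, and $f_1,\dots,f_n,R$ are nonnegative and vanish at $\zero$.
\end{lemma}

\begin{proof}
Translate $\x_*$ to $\zero$, and replace $f_i$ and $R$ by
\[
  f_i(\x)-f_i(\zero)-\nabla f_i(\zero)^T\x
  \qquad\text{and}\qquad
  R(\x)-R(\zero)+\nabla F(\zero)^T\x .
\]
These are nonnegative because $f_i$ is convex and $-\nabla F(\zero)\in\partial R(\zero)$.
The objective becomes $P-P(\zero)$, and the Hessians and the constants $\mu,L_i$ stay the
same. The vector $\bv_k$ becomes $\bv_k-\nabla F(\zero)$, so $\bv_k^T\y+R(\y)$ changes only
by a constant and \eqref{step} gives the same iterates.
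\end{proof}

With this normalization, one step is analyzed as in the smooth case.

\begin{lemma}\label{lem:step}
For every $k$, with $\bH=\bH_k$,
\[
  \E_k\big[\|\x_{k+1}\|_\bH^2+2\eta R(\x_{k+1})\big]+2\eta(1-\theta)F(\x_k)
  \le\|\x_k\|_\bH^2-\eta\mu\|\x_k\|^2+2\eta\theta F(\tilde\x).
\]
\end{lemma}

\begin{proof}
The point $\x_{k+1}$ minimizes $\psi(\y)=2\eta R(\y)+\|\y-\x_k+\eta\bH^{-1}\bv_k\|_\bH^2$, so
strong convexity gives $\psi(\x_{k+1})+\|\x_{k+1}\|_\bH^2\le\psi(\zero)$. Therefore
\begin{equation}\label{path}
  \|\x_{k+1}\|_\bH^2+2\eta R(\x_{k+1})\le\psi(\zero)
  \le\|\x_k\|_\bH^2-2\eta\,\bv_k^T\x_k+\frac{\eta^2}\gamma\|\bv_k\|^2 .
\end{equation}
For the linear term, $\E_k\bv_k^T\x_k=\nabla F(\x_k)^T\x_k\ge F(\x_k)+\frac\mu2\|\x_k\|^2$.
For the quadratic term, $\phi=\phi_{\sS_k}$ satisfies $\|\nabla\phi\|^2\le2L_Q\phi$, because
$0\le\phi(\x-\nabla\phi(\x)/L_Q)\le\phi(\x)-\|\nabla\phi(\x)\|^2/(2L_Q)$. The vector
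$\nabla\phi(\tilde\x)$ has mean $\nabla F(\tilde\x)$, and its variance is at most its second
moment. So \eqref{v} and \eqref{phi} give
\[
  \E_k\|\bv_k\|^2\le2\E_k\|\nabla\phi(\x_k)\|^2+2\E_k\|\nabla\phi(\tilde\x)\|^2
  \le4L_Q\,[F(\x_k)+F(\tilde\x)] .
\]
Now apply $\E_k$ to \eqref{path}.
\end{proof}

Summing over a stage gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm:f} hold, let the metric be constant during each stage, and let
$0<\eta<\gamma/(4L_Q)$. Then for all $m$ and $s$,
\[
  \E[P(\tilde\x_s)-P(\x_*)]\le\rho_0^s\,[P(\tilde\x_0)-P(\x_*)],\qquad
  \rho_0=\frac1{1-\theta}\Big(\frac\Gamma{\eta\mu m}+\theta\Big),
\]
and $\rho_0<1$ for large $m$. If $\eta<\gamma^2/(8\Gamma L_Q)$, then $\rho_0<\rho$, and
\eqref{target} holds for large $m$.
\end{theorem}

\begin{proof}
Condition on the start of stage $s$, whose metric is $\bH$, and sum Lemma \ref{lem:step}
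over $k=0,\dots,m-1$:
\begin{equation}\label{sum}
  \E\Big[\|\x_m\|_\bH^2+2\eta\sum_{k=1}^mR(\x_k)+2\eta(1-\theta)\sum_{k=0}^{m-1}F(\x_k)\Big]
  \le\Gamma\|\tilde\x\|^2+2\eta\theta mF(\tilde\x).
\end{equation}
The first term supplies the missing value $F(\x_m)$, since
$2\eta F(\x_m)\le\eta L_Q\|\x_m\|^2\le\|\x_m\|_\bH^2$. As $F,R\ge0$ and $P$ is convex, the left
side is therefore at least $2\eta(1-\theta)m\,\E P(\tilde\x_s)$. As
$\frac\mu2\|\tilde\x\|^2\le F(\tilde\x)\le P(\tilde\x)$, the right side is at most
$(2\Gamma/\mu+2\eta\theta m)P(\tilde\x)$. Thus $\E P(\tilde\x_s)\le\rho_0P(\tilde\x_{s-1})$,
and we iterate over $s$. Since $\theta<\frac12$, we have $\rho_0<1$ for large $m$.

Finally, put $\theta'=4\eta\Gamma L_Q/\gamma^2\ge2\theta$. If $\eta<\gamma^2/(8\Gamma L_Q)$, then
$\theta'<\frac12$ and
\begin{equation}\label{rho}
  \rho=\frac1{1-\theta'}\Big(\frac\Gamma{\eta\mu m}+\theta'\,\frac{m+1}m\Big),
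\end{equation}
which exceeds $\rho_0$ and is less than $1$ for large $m$.
\end{proof}

\section{Changing the Metric Within a Stage}\label{sec:change}

When $Z<m$, the distances in Lemma \ref{lem:step} are measured in different norms and no
longer telescope. The proof in \cite{LCZL} does not address this. If the changes are far
enough apart, the unused term $-\eta\mu\|\x_k\|^2$ compensates for them.

\begin{theorem}\label{thm:blocks}
Let Assumption \ref{asm:f} hold, let $0<\eta<\gamma^2/(8\Gamma L_Q)$, and let
$Z\ge\frac\Gamma{\eta\mu}\ln\frac\Gamma\gamma$. Then \eqref{target} holds for large $m$.
\end{theorem}

\begin{proof}
Put $K=\Gamma/\gamma$ and $\nu=1-\eta\mu/\Gamma\in(0,1)$. Then $K\nu^Z\le1$ and
$\|\x\|_{\bH_k}^2-\eta\mu\|\x\|^2\le\nu\|\x\|_{\bH_k}^2$. The weights
$\omega_k=\min\{K,\nu^{-(k\bmod Z)}\}\in[1,K]$ satisfy $\omega_0=1$ and
\[
  \nu\,\omega_k\bH_k\preceq\omega_{k-1}\bH_{k-1}\qquad(1\le k<m).
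\]
Indeed, if $Z\nmid k$, then $\bH_k=\bH_{k-1}$ and $\nu\omega_k\le\omega_{k-1}$. If $Z\mid k$,
then $\omega_k=1$, $\bH_k\preceq K\bH_{k-1}$ and $\nu K\le\min\{K,\nu^{1-Z}\}=\omega_{k-1}$.

Multiply Lemma \ref{lem:step} by $\omega_k$ and sum. The intermediate distances drop out.
Using $\omega_k\ge1$ on the left and $\omega_k\le K$ on the right, we obtain \eqref{sum} with
$\bH=\bH_{m-1}$ and with its last term multiplied by $K$. As before, each stage contracts
the expected gap by the factor $\frac1{1-\theta}(\frac\Gamma{\eta\mu m}+K\theta)$. This is at
most $\rho$ by \eqref{rho}, since $\theta'=2K\theta$.
\end{proof}

Some restriction on $Z$ is necessary, even for the particular metric \eqref{H}.

\begin{theorem}\label{thm:counter}
Let $d=2$, $n=b_H=3$ and $b=Z=1$. There are strongly convex quadratics $f_i$, a point
$\tilde\x_0$, and constants $\alpha\in(0,1)$ and $\delta>0$ with the following property. For
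every sufficiently small $\eta>0$ there is a convex $R:\R^2\to\R$ such that
\[
  P(\tilde\x_0)-P(\x_*)=18,\qquad \liminf_{m\to\infty}\E[P(\tilde\x_1)-P(\x_*)]\ge\delta .
\]
\end{theorem}

By Theorem \ref{thm:H}, $\gamma$ and $\Gamma$ can be chosen independently of $\eta$ and $R$.
In this example the constants printed in \cite{LCZL} are $\gamma=1/6$ and $\Gamma=6/\alpha$,
and they are valid. Then \eqref{rho} gives $\lim_{m\to\infty}\rho=O(\eta)$. So for small
$\eta$, the bound \eqref{target} fails at $s=1$ for all large $m$. This refutes the stated
rate; we make no claim of divergence.

\begin{proof}
\emph{The example.} Index the components by $i\in\{-1,0,1\}$, and let
\[
  \g_{\pm1}=(\pm2,1)^T,\quad \g_0=(0,-2)^T,\quad
  \B_i=\frac16\begin{pmatrix}0&g_{i,1}\\ g_{i,1}&g_{i,2}\end{pmatrix},\quad
  f_i(\x)=\frac12\x^T(\I+\B_i)\x .
\]
Then $F(\x)=\frac12\|\x\|^2$, $\lambda=\Lambda=3$ and $\|\B_i\|\le\frac12$. We take
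$L_i=\frac32$, so the sampled index $i_k$ is uniform. Start at $\tilde\x_0=(0,6)^T$; a
translation would put this point at the origin, as in \cite{LCZL}. In the first stage,
\[
  \bv_k=(\I+\B_{i_k})\x_k-\g_{i_k},\qquad \E_k\bv_k=\x_k .
\]
Each rebuild has $\y=3\s$ and $\tau=\frac13$, and the safeguard is inactive. So after the
initial steps,
\[
  \eta\bH_k^{-1}=h(\I+c\,\w_k\w_k^T),\qquad h=\eta\beta/3,\qquad c=(1-\alpha)/\beta .
\]
Here $\w_k$ is a unit vector determined by the history up to $\x_j$, where $j=k-\ell$, and it
points along $\x_j-\x_{j-1}$ when this is nonzero. Our indexing has $\ell=1$. We also allow
$\ell=2$, which is the literal reading of the pseudocode in \cite{LCZL}.

For now let $R$ be the indicator function of $[-h,h]\times\R$. Then $\x_*=\zero$,
$P(\x_*)=0$ and $P(\tilde\x_0)=18$. We take $\alpha$ close to $1$, so that $c$ is small, and
$\eta$ so small that $h\le c^2$. All constants in $O(\cdot)$ are absolute. The iterates of the
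first stage do not depend on $m$, so we regard them as an infinite sequence.

\emph{The recursion.} Write $\x_k=(hz_k,p_k)^T$ with $|z_k|\le1$, and let
$\G=(\I+c\w_k\w_k^T)^{-1}=\I-\frac c{1+c}\w_k\w_k^T$. Minimizing in \eqref{step} over the
second coordinate and then the first gives
\begin{align}
  z_{k+1}&=\clip\big(z_k-(\G^{-1}\bv_k)_1\big),\label{z}\\
  p_{k+1}&=p_k-ha_kv_{k,2}+h\kappa_k(z_{k+1}-z_k),\label{p}
\end{align}
where $\clip$ is the projection onto $[-1,1]$, $a_k=1/G_{22}\in[1,1+c]$, and
$\kappa_k=-G_{12}/G_{22}=c\,w_{k,1}w_{k,2}+O(c^2)$.

The coefficient of $p_k$ in $v_{k,2}$ is $\frac23$ or $\frac76$, so
$|p_{k+1}|\le(1-\frac23h)|p_k|+O(h)$. Hence $\x_k$ and $\bv_k$ are $O(1)$ on every path.
Squaring \eqref{p} now gives
\[
  \E p_{k+1}^2\le(1-2h)\E p_k^2+O(hc)\,\E|p_k|+O(h^2)\le(1-h)\E p_k^2+O(hc^2).
\]
Thus $\E\|\x_k\|=O(c)$ for all large $k$.

Write $X_k\approx Y_k$ if $\E\|X_k-Y_k\|=O(c)$ for all large $k$. This relation is preserved
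by conditional expectations, Lipschitz maps and bounded factors. We have
$\bv_k\approx-\g_{i_k}$, so \eqref{z} and \eqref{p} give
\begin{equation}\label{t}
  \frac{\x_{k+1}-\x_k}h\approx\bt_k:=
  \begin{cases}(i_k-z_k,\,1)^T& \text{if } i_k=\pm1,\\ (0,\,-2)^T& \text{if } i_k=0.\end{cases}
\end{equation}

\emph{The drift.} By \eqref{t}, $\E_kz_{k+1}\approx z_k/3$. Conditioning on the history up to
$\x_j$, which determines $\w_k$, we get
\begin{equation}\label{corr}
  \E[w_{k,1}w_{k,2}(z_{k+1}-z_k)]=-\frac2{3^{\ell+1}}\,\E[w_{k,1}w_{k,2}z_j]+O(c).
\end{equation}
Next, $\w_k\approx\bt_{j-1}/\|\bt_{j-1}\|$. Indeed, $\|\bt_{j-1}\|\ge1$, so the distance between
these unit vectors is at most $2\|(\x_j-\x_{j-1})/h-\bt_{j-1}\|$, even when $\x_j=\x_{j-1}$.
Let $\xi=1-i_{j-1}z_{j-1}$ if $i_{j-1}=\pm1$, and let $\xi=0$ otherwise. Then $0\le\xi\le2$
and $\E\xi=\frac23$, and \eqref{t} gives
\[
  w_{k,1}w_{k,2}z_j\approx\frac\xi{1+\xi^2}\ge\frac\xi5 .
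\]
Since $\ell\le2$, the quantity \eqref{corr} is at most $-\frac4{405}+O(c)$. Taking expectations
in \eqref{p} and using $\E[a_kv_{k,2}]=\E[a_kp_k]=\E p_k+O(c^2)$, we find for large $k$ that
\[
  \E p_{k+1}\le(1-h)\E p_k-h\Big(\frac{4c}{405}-O(c^2)\Big).
\]
Fix $c$ so small that the last bracket is at least $c/200$. Then
$\limsup_k\E p_k\le-c/200$. By Jensen's inequality,
$\E P(\tilde\x_1)\ge\frac12\big(\frac1m\sum_{k=1}^m\E p_k\big)^2$, so
$\delta=\frac12(c/200)^2$ works for every $h\le c^2$.

Finally, the normal vectors $-\bv_k-\bH_k(\x_{k+1}-\x_k)/\eta$ in the optimality condition of
\eqref{step} are $O(1)$ on every path. For a large constant $C$, the finite regularizer
$R(\x)=C\max\{|x_1|-h,0\}$ therefore produces the same iterates and the same objective gaps.
\end{proof}

\section{Conclusion}

After a linear term is moved into the regularizer, the proximal stochastic quasi-Newton
method can be analyzed like smooth SVRG, by summing a single inequality. This proves the
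rate of \cite{LCZL}, with better constants, when the metric is fixed during each stage or
changes infrequently. That rate can fail when the metric changes at every step. We have not
determined the smallest update interval for which it holds.

\end{document}
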